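# Singular values of monitored Haar-random circuits from a random walk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a fixed number of qubits subjected to alternating Haar-random unitaries and measurements, along a fixed measurement record and without Born weighting. For weak measurements in the continuous-time limit, Bulchandani, Sondhi and Chalker obtained a Fokker-Planck equation for the singular values of the Kraus operator, together with its exact solution. We give a short, self-contained proof of this result, which holds at every system size once the physically irrelevant overall scale of the Kraus operator is suitably randomized. The logarithms of the Gram-Schmidt lengths of the Kraus operator perform an ordinary random walk, and the fundamental theorem of calculus converts averages over singular values into averages over this walk. The joint distribution then follows from the central limit theorem and an integration by parts. The same walk yields the Born probabilities, Lyapunov spectrum and purification time for projective measurements.

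## I. Introduction

A quantum system that is repeatedly measured loses its memory of the initial state, and scrambling can make this loss very slow [1]. The process is recorded in the singular values of the Kraus operator, which start out equal and separate as the state purifies. A natural setting for following them is a "quantum dot" of qubits that is completely scrambled between measurements [2,3]. Bulchandani, Sondhi and Chalker [4] solved two such models. For projective measurements they found the Lyapunov spectrum and the distribution of Born probabilities. For weak measurements they found the joint distribution of all singular values at all times in the continuous-time limit. The latter result, stated in Eqs. (11) and (12) below, is our main subject.

This distribution has been reached by several routes. Ref. [4] derives a Fokker-Planck equation by non-degenerate perturbation theory. Following Refs. [5,6], it then maps this equation to a Calogero-Sutherland Hamiltonian, shows that the interactions cancel, and takes a confluent limit of a Slater determinant (see also Ref. [7]). The first step is formal, since all singular values coincide initially. In probability theory, the distribution arises as the radial part of Brownian motion on positive matrices, which is a Doob transform of Brownian motion with drift [8]. Applying this to a circuit requires a further limit theorem for matrix products. In harmonic analysis, it is Gangolli's heat kernel [9], and limit theorems follow from the spherical transform or from the correspondence between products and sums of random matrices due to Klyachko [10] and Rösler and Voit [11]. These arguments take explicit spherical functions and a uniqueness theorem for the associated transform as input.

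Our proof uses only linear algebra, calculus, elementary properties of the Haar measure and the classical central limit theorem. We take the continuous-time limit in Gram-Schmidt coordinates, where the increments are independent and there is no level repulsion. We return to singular values through a single identity, Eq. (19), which holds for each invertible matrix, degenerate or not. No eigenvalue is perturbed, no differential equation has to be solved, and the initial condition needs no regulator. The argument gives convergence of the discrete circuit and the normalized limiting density together.

The ingredients have antecedents. The random walk underlies Newman's method for Lyapunov exponents [12], which Forrester applied to truncated unitary matrices [13], and our treatment of projective measurements follows that method. Our Eq. (16) is a real-variable form of the Gelfand-Naimark integral [14], proved by a version of the classical induction on submatrices. It is closely related to the inversion of the Abel transform by a differential operator [9,15]. Nearest in spirit are the "derivative principles" of Kieburg and Zhang, who obtain eigenvalue densities, including those of positive matrices, by applying Vandermonde differential operators [16], and who use the additive principle to transfer limit theorems to sums of Hermitian matrices [17]. Their treatment is based on spherical transforms. What we add is a direct proof of the multiplicative identity for test functions, and the observation that it solves the weakly monitored circuit with almost no further work.

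Section II introduces the random walk and applies it to projective measurements. Section III states and proves the result for weak measurements. It depends on Section II only through Section II A.

## II. Projective measurements

### A. Kraus operators and the Gram-Schmidt walk

Consider $L$ qubits and let $N=2^L$. In each time step we apply an independent Haar-random unitary $U_j\in U(N)$ and measure a fixed number $pL\geq1$ of the qubits. The Kraus operator is

$$K(t)=P_tU_t\cdots P_1U_1, \tag{1}$$

with singular values $\sigma_1(t)\ge\dots\ge\sigma_N(t)$. As in Ref. [4], the measurement record is fixed and averages are taken over the unitaries. In this subsection we use only that the $P_j$ are unitarily conjugate to one matrix $P$ of rank $M$. For projective measurements $P$ is a projector and $M=2^{(1-p)L}$, while for weak measurements $M=N$.

A matrix with independent columns factorizes uniquely as $A=QR$, where $Q$ has orthonormal columns and $R$ is upper triangular with positive diagonal. Define $r_n(A)=\log R_{nn}$. Thus $e^{r_n}$ is the distance of column $n$ from the span of the preceding columns. Since $A^\dagger A=R^\dagger R$, the numbers $r_1,\dots,r_n$ depend only on the leading $n\times n$ block of $A^\dagger A$, whose determinant is $e^{2(r_1+\dots+r_n)}$. Diagonals of triangular matrices multiply, so

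$$r(CA)=r(CQ)+r(A) \tag{2}$$

whenever $CQ$ has independent columns.

For square matrices of rank $M$ we compute $r$ from the first $M$ columns, which are almost surely independent in all cases below. Apply Eq. (2) with $C=P_jU_j$ and with $A$ the first $M$ columns of $K(j-1)$. Whatever the value of $Q$, the matrix $U_jQ$ is distributed as $M$ columns of a Haar unitary. Hence $r(t)=r(K(t))$ is a random walk,

$$r(t)=\eta^{(1)}+\dots+\eta^{(t)},\qquad \eta^{(j)}\ \text{independent copies of } r(PU). \tag{3}$$

Moreover, multiplying $K(t)$ on the right by an independent Haar unitary leaves its distribution unchanged. The singular value decomposition therefore gives, at each fixed time,

$$\big(\sigma(t),r(t)\big)\overset{d}{=}\big(\sigma(t),\,r(\mathrm{diag}(\sigma(t))V)\big), \tag{4}$$

with $V$ Haar distributed and independent of $\sigma(t)$.

### B. Born probabilities

Let $P$ be a projector of rank $M<N$, and let $u_1,u_2,\dots$ be the columns of $U$. For $n\le M$, condition on $u_1,\dots,u_{n-1}$, and let $T$ be the orthogonal complement of $Pu_1,\dots,Pu_{n-1}$ within the range of $P$. Then $e^{r_n(PU)}$ is the length of the projection of $u_n$ onto $T$.

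For $v\in T$ and $j<n$ we have $\langle v,u_j\rangle=\langle v,Pu_j\rangle=0$. So $T$ is an $(M-n+1)$-dimensional subspace of the $(N-n+1)$-dimensional space in which $u_n$ is a uniformly random unit vector. The squared moduli of the components of such a vector are uniform on the simplex, whence

$$e^{2r_n(PU)}\sim\mathrm{Beta}(M-n+1,\,N-M). \tag{5}$$

By Haar invariance, we may take any pure initial state to be the first basis vector. The Born probability of the record is then

$$\|K(t)e_1\|^2=e^{2r_1(t)}=\prod_{j=1}^tY_j,\qquad Y_j\sim\mathrm{Beta}(M,N-M)\ \text{independent}. \tag{6}$$

This is the generalized Porter-Thomas distribution of Ref. [4]. Its logarithm is asymptotically normal, with mean $t[\psi(M)-\psi(N)]$ and variance $t[\psi'(M)-\psi'(N)]$, where $\psi$ is the digamma function.

### C. Lyapunov exponents and purification

Fix $n\le M$, and let $V_I$ be the minor of $V$ formed from a set $I$ of $n$ rows and the first $n$ columns. In the representation (4), the Cauchy-Binet formula gives

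$$e^{2(r_1+\dots+r_n)}=\sum_{I}|V_I|^2\prod_{i\in I}\sigma_i^2,\qquad \sum_I|V_I|^2=1. \tag{7}$$

Therefore $\delta(t)=\sum_{j\le n}(\log\sigma_j-r_j)$ lies between $0$ and $-\log|V_{\{1,\dots,n\}}|$. The distribution of this upper bound does not depend on $t$, and its mean is finite by Eq. (5) for a projector of rank $n$. It follows that $\sum_t\mathbb P(\delta(t)>ct)<\infty$ for every $c>0$, so $\delta(t)/t\to0$ almost surely, as well as in the mean. The law of large numbers for Eq. (3) now yields

$$\lambda_n=\lim_{t\to\infty}\frac{\log\sigma_n(t)}{t}=\frac{\psi(M-n+1)-\psi(N-n+1)}{2}. \tag{8}$$

For $M\ge2$, the inverse purification time is $\tau_{\mathrm P}^{-1}=2(\lambda_1-\lambda_2)=\frac1{M-1}-\frac1{N-1}$.

## III. Weak measurements

### A. Model and statement of the result

Each measured qubit is now acted on by $(1\pm\epsilon Z)/2$, with $0<\epsilon<1$ and the sign set by the outcome. We can write $P_j=\kappa e^{b_j}$, where $\kappa=(\sqrt{1-\epsilon^2}/2)^{pL}$ and $b_j=\operatorname{artanh}(\epsilon)\sum_i(\pm Z_i)$ is traceless. Define the rate

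$$\Gamma=\frac{4\operatorname{tr}b_j^2}{N^2-1}=\frac{4NpL\operatorname{artanh}^2\epsilon}{N^2-1}. \tag{9}$$

Since $|\det K(t)|=\kappa^{Nt}$ is deterministic, the singular values can have a density in $N$ dimensions only if their overall scale is randomized. We therefore set

$$z_n(t)=\log\sigma_n(t)-t\log\kappa+\xi_1+\dots+\xi_t, \tag{10}$$

where the $\xi_j=\pm\sqrt{\Gamma/(4N)}$ are independent fair coin tosses. Ref. [4] makes this randomization implicitly, by dropping correlations of relative order $1/N$ between the noises on different singular values. Its rate and centring agree with ours to leading order for small $\epsilon$ and large $N$. No information is lost, because $\log\sigma_n-t\log\kappa=z_n-\frac1N\sum_mz_m$ exactly, and the scale cancels from the normalized state.

We shall prove the following. *Fix $L$, $p$ and $s>0$, and let $\epsilon\to0$ with $\Gamma t/8\to s$. Then $z(t)$ converges in distribution to the probability density*

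$$\mathcal P(z,s)=\frac{e^{-N(N^2-1)s/3}\,e^{-|z|^2/4s}}{(4\pi s)^{N/2}(2s)^{N(N-1)/2}\prod_{n=1}^{N-1}n!}\prod_{j<k}(z_j-z_k)\sinh(z_j-z_k) \tag{11}$$

*on the sector $z_1\ge\dots\ge z_N$. This density obeys*

$$\partial_s\mathcal P=\sum_n\left[-\partial_n(D_n\mathcal P)+\partial_n^2\mathcal P\right],\qquad D_n=2\sum_{m\ne n}\coth(z_n-z_m), \tag{12}$$

*carries no current through the boundary of the sector, and tends to $\delta(z)$ as $s\to0$.*

### B. From Gram-Schmidt lengths to singular values

In this subsection $N$ is any positive integer. Write $\Delta(v)=\prod_{j<k}(v_j-v_k)$, $\Sigma v=\sum_jv_j$, and $\mathrm{Alt}\,F(v)=\sum_\pi\mathrm{sgn}(\pi)F(\pi v)$, where $\pi$ runs over permutations of the coordinates. Let $\rho_n=N+1-2n$. The Vandermonde determinant in the variables $x_j=e^{2z_j}$ gives

$$h(z):=\mathrm{Alt}\,e^{\rho\cdot z}=e^{-(N-1)\Sigma z}\Delta(x)=\prod_{j<k}2\sinh(z_j-z_k). \tag{13}$$

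Fix $z_1>\dots>z_N$, let $U$ be Haar distributed, and put $X=U^\dagger\mathrm{diag}(x)U$. We first need the distribution of the eigenvalues $y_j=e^{2w_j}$ of the leading $(N-1)\times(N-1)$ block $X'$. It is classical [14,18] and can be derived as follows. By Cramer's rule,

$$q(\lambda):=\det(\lambda-X')=\sum_j|U_{jN}|^2\prod_{k\ne j}(\lambda-x_k). \tag{14}$$

This is an affine bijection between weights summing to one and monic polynomials of degree $N-1$, the $j$th weight being $q(x_j)/\prod_{k\neq j}(x_j-x_k)$. All weights are positive exactly when $q$ has a root in each interval $(x_{j+1},x_j)$. The weights $|U_{jN}|^2$ are uniform on the simplex, so the coefficients of $q$ are uniform on this set of polynomials.

The Jacobian from roots to coefficients is $\Delta(y)$. Integrating this determinant row by row over $x_{j+1}<y_j<x_j$ gives $\det[(x_j^{N-l}-x_{j+1}^{N-l})/(N-l)]_{j,l<N}=\Delta(x)/(N-1)!$. Hence $y$ has density $(N-1)!\,\Delta(y)/\Delta(x)$. By Eq. (13), $w$ has density

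$$2^{N-1}(N-1)!\,\frac{h(w)}{h(z)}\,e^{N\Sigma w-(N-1)\Sigma z}\quad\text{on the box } z_{j+1}<w_j<z_j. \tag{15}$$

Now let $r=r(\mathrm{diag}(e^z)U)$. We claim that for every smooth function $F$ on $\mathbb R^N$,

$$h(z)\,\mathbb E\left[e^{-\rho\cdot r}\,(\Delta(\partial)F)(r)\right]=\Delta(\rho)\,\mathrm{Alt}\,F(z). \tag{16}$$

This is trivial for $N=1$, and we proceed by induction. Let $r'=(r_1,\dots,r_{N-1})$, and let $\rho'_n=N-2n$ be the vector $\rho$ in dimension $N-1$. The vector $r'$ is determined by $X'$, whose distribution is invariant under conjugation by $U(N-1)$. Given $w$, it is therefore distributed as $r(\mathrm{diag}(e^w)U')$ with $U'$ Haar in $U(N-1)$. Taking determinants of $X'$ and $X$ shows that $\Sigma r'=\Sigma w$ and $r_N=\Sigma z-\Sigma w$, so that

$$\rho\cdot r=\rho'\cdot r'+N\Sigma w-(N-1)\Sigma z. \tag{17}$$

The last two terms cancel the exponential in Eq. (15).

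Next set $G(v)=F(v,\Sigma z-\Sigma v)$ for $v\in\mathbb R^{N-1}$. Applying $\partial_n$ to $G$ amounts to applying $\partial_n-\partial_N$ to $F$, so $(\Delta(\partial)F)(r)=(\Delta(\partial)\,\partial_1\cdots\partial_{N-1}G)(r')$. We condition on $w$ and apply the induction hypothesis to $\partial_1\cdots\partial_{N-1}G$. Since $\Delta(\rho)=2^{N-1}(N-1)!\,\Delta(\rho')$, the left side of Eq. (16) becomes

$$\Delta(\rho)\int_{z_2}^{z_1}dw_1\cdots\int_{z_N}^{z_{N-1}}dw_{N-1}\;\partial_1\cdots\partial_{N-1}\,\mathrm{Alt}\,G(w). \tag{18}$$

By the fundamental theorem of calculus, the integral is a signed sum of $\mathrm{Alt}\,G$ over the corners of the box. Corners with a repeated coordinate contribute zero. Each remaining corner consists of $z$ with one entry $z_i$ deleted, and has sign $(-1)^{N-i}$. At this corner the last argument of $F$ equals $z_i$, and $(-1)^{N-i}$ is the sign of the permutation that moves $z_i$ to the last place. The sum is thus $\mathrm{Alt}\,F(z)$, which proves Eq. (16).

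Finally take $F=e^{\rho\cdot z}f$ with $f$ smooth and symmetric. Then $\mathrm{Alt}\,F=hf$, the factor $h$ cancels, and

$$f(z)=\mathbb E\,(\mathcal Df)(r),\qquad \mathcal D=\frac{\Delta(\rho+\partial)}{\Delta(\rho)}=\prod_{j<k}\left(1+\frac{\partial_j-\partial_k}{2(k-j)}\right). \tag{19}$$

Both sides are continuous in $z$, so Eq. (19) also holds when singular values coincide. For example, $f=\sum_ne^{2z_n}$ gives the familiar relation $\operatorname{tr}X=N\,\mathbb EX_{11}$.

### C. The joint distribution of singular values

From now on $r(t)$ denotes the walk (3) for the rescaled layers $e^{b_j+\xi_j}U_j$, whose product has singular values $e^{z_n(t)}$. Eqs. (4) and (19) give

$$\mathbb Ef(z(t))=\mathbb E\,(\mathcal Df)(r(t)) \tag{20}$$

for every smooth symmetric $f$, at any $\epsilon$ and $t$. It remains to apply the central limit theorem on the right.

One step of the walk is distributed as $\eta=r(e^B)$, where $B=U^\dagger b_1U+\xi_1=O(\epsilon)$ has mean zero. Unitary invariance forces $\mathbb EB_{ij}B_{kl}=\alpha\,\delta_{il}\delta_{jk}+\beta\,\delta_{ij}\delta_{kl}$. The two contractions $\mathbb E\operatorname{tr}B^2=\Gamma N^2/4$ and $\mathbb E(\operatorname{tr}B)^2=\Gamma N/4$ fix $\alpha=\Gamma/4$ and $\beta=0$.

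The triangular factor in $R^\dagger R=e^{2B}$ depends smoothly on $B$. It satisfies $R_{mn}=2B_{mn}+O(\epsilon^2)$ for $m<n$, and $R_{nn}^2=(e^{2B})_{nn}-\sum_{m<n}|R_{mn}|^2$. Expanding the logarithm,

$$\eta_n=B_{nn}+\sum_{m>n}|B_{mn}|^2-\sum_{m<n}|B_{mn}|^2+O(\epsilon^3), \tag{21}$$

uniformly in $U$. Thus $\mathbb E\eta_n=\Gamma\rho_n/4$ and $\mathbb E\eta_m\eta_n=\Gamma\delta_{mn}/4$, up to $O(\epsilon^3)$. Since $t=O(\epsilon^{-2})$,

$$\mathbb Ee^{ik\cdot r(t)}=\left[1+\tfrac\Gamma8\left(2ik\cdot\rho-|k|^2\right)+O(\epsilon^3)\right]^t\longrightarrow e^{s(2ik\cdot\rho-|k|^2)}. \tag{22}$$

So $r(t)$ converges in distribution to the Gaussian density $g_s(r-2s\rho)=e^{\rho\cdot r-s|\rho|^2}g_s(r)$, where $g_s(r)=(4\pi s)^{-N/2}e^{-|r|^2/4s}$.

To move $\mathcal D$ onto this Gaussian, we need

$$\varphi(r,s):=\frac{\Delta(-\partial)g_s(r)}{\Delta(\rho)}=\frac{\Delta(r/2s)}{\Delta(\rho)}\,g_s(r). \tag{23}$$

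The second equality holds because $g_s^{-1}\Delta(-\partial)g_s$ is an antisymmetric polynomial with leading part $\Delta(r/2s)$, and no nonzero antisymmetric polynomial has lower degree.

Let $f$ be smooth and symmetric, and bounded together with all its derivatives. Then $\mathcal Df$ is bounded and continuous, so Eq. (20) gives

$$\begin{aligned}\lim\mathbb Ef(z(t))&=\frac{e^{-s|\rho|^2}}{\Delta(\rho)}\int_{\mathbb R^N}g_s\,\Delta(\partial)\big(e^{\rho\cdot r}f\big)\,dr\\&=e^{-s|\rho|^2}\int_{\mathbb R^N}\varphi\,e^{\rho\cdot r}f\,dr=\int_{z_1\ge\dots\ge z_N}e^{-s|\rho|^2}h\,\varphi\,f\,dz.\end{aligned} \tag{24}$$

Here we integrated by parts and then folded the $N!$ sectors onto one, using the antisymmetry of $\varphi$. Because $|\rho|^2=N(N^2-1)/3$ and $\Delta(\rho)=2^{N(N-1)/2}\prod_{n<N}n!$, the function $e^{-s|\rho|^2}h\varphi$ is exactly the density $\mathcal P$ of Eq. (11).

Taking $f=1$ shows that $\mathcal P$ is normalized. Every continuous function of compact support on the closed sector is a uniform limit of admissible $f$, by symmetric extension and smoothing. This proves convergence in distribution.

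### D. The Fokker-Planck equation

Eq. (12) follows from the product form $\mathcal P=e^{-s|\rho|^2}h\varphi$ by the usual Doob transform calculation [8]. Eq. (13) shows that $D=2\nabla h/h$ and $\nabla^2h=|\rho|^2h$, while $\partial_s\varphi=\nabla^2\varphi$ because $\varphi$ is a derivative of the heat kernel. The current $J=D\mathcal P-\nabla\mathcal P$ therefore satisfies

$$J=e^{-s|\rho|^2}(\varphi\nabla h-h\nabla\varphi),\qquad-\nabla\cdot J=e^{-s|\rho|^2}h\,(\partial_s\varphi-|\rho|^2\varphi)=\partial_s\mathcal P. \tag{25}$$

This is Eq. (12). The current vanishes on the planes $z_j=z_k$, since $h$ and $\varphi$ are both antisymmetric. As $s\to0$, the Gaussian average (24) tends to $(\mathcal Df)(0)$, which equals $f(0)$ by Eq. (19) at $z=0$. This completes the proof of the statement in Section III A.

The same equation governs the evolution from any other initial singular values $e^{a_1}\ge\dots\ge e^{a_N}$. Take $K(0)=\mathrm{diag}(e^a)U_0$ with $U_0$ Haar distributed. The walk then starts from the bounded random point $u=r(K(0))$, which replaces $g_s(r)$ by $\mathbb E[e^{-\rho\cdot u}g_s(r-u)]$ in the definition of $\varphi$ and in Eq. (24). For distinct $a_n$, Eq. (16) with $F(u)=g_s(r-u)$ evaluates the result:

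$$\varphi_a(r,s)=\frac1{h(a)}\sum_\pi\mathrm{sgn}(\pi)\,g_s(r-\pi a). \tag{26}$$

Thus $\varphi_a$ is antisymmetric in $r$, and by continuity it remains so when some $a_n$ coincide. It solves the heat equation by construction. Eqs. (24) and (25) then show that the limiting density is $e^{-s|\rho|^2}h\varphi_a$ and that it obeys Eq. (12) with no boundary current. Its initial value is $\delta(z-a)$, by Eq. (19).

## IV. Conclusion

We have derived the joint distribution of singular values, the Born probabilities and the projective Lyapunov spectrum of Ref. [4] from one random walk. The Born probability is determined by its first coordinate, and the Lyapunov spectrum is its velocity. The weak-measurement distribution is its Gaussian limit, transformed by the operator $\mathcal D$. The two factors responsible for level repulsion have separate origins in this picture: $\prod_{j<k}(z_j-z_k)$ comes from differentiating the Gaussian, and $\prod_{j<k}\sinh(z_j-z_k)$ comes from summing its drift over orderings.

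Our limit is taken at fixed $N$, and we have not revisited the approximate large-$N$ analysis of Rényi entropies in Ref. [4]. Since Eq. (20) is exact at finite measurement strength, it may be useful for studying limits in which $N$ and $t$ grow together. This would require control of the walk against the $N(N-1)/2$ derivatives in $\mathcal D$. Spatially local circuits pose a different problem, because their Gram-Schmidt increments are in general not independent.
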